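# The Price of the Gradient Cone in Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Candidate Thompson Sampling (ACTS) maximizes a posterior sample only over the orthant selected by the signs of its gradient at the incumbent. We determine what this restriction costs for Gaussian processes whose samples are concave quadratics. For every Hessian, we give an exact formula for the worst-case fraction of the available improvement that the cone retains. The cone matches a line search under the best possible coordinate scaling, up to a factor $\pi^2/4$ in the condition number, and this factor is sharp. We then show that the cone multiplies the Bayesian regret rate of Thompson sampling by that condition number, with upper and lower bounds that match up to a logarithm. The loss can be caused by the gradient alignment itself. In a randomly oriented valley, a uniformly random orthant avoids it if fewer than half of the directions are steep, and does not if more than half are. The gradient-aligned orthant incurs it at every proportion.

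## 1 INTRODUCTION

Thompson sampling (TS) is a standard acquisition rule in high-dimensional Bayesian optimization (Eriksson et al., 2019). With a Gaussian process (GP) surrogate, it is usually implemented by maximizing a posterior sample over finitely many candidate points, which cover a high-dimensional domain poorly. Fan and Pleiss (2026) address this with ACTS. Their method first draws the gradient of the sample at the incumbent, and then places all candidates in the orthant whose signs agree with that gradient. This reduces the volume to be covered by a factor of about $2^d$.

The guarantee proved for ACTS is qualitative: on a finite cover of the domain, every point is eventually queried. It does not say what is lost by discarding the other orthants, or whether the gradient's orthant is the right one to keep. Any other orthant would reduce the volume just as much.

This paper answers both questions in the simplest model of an interior maximum, a concave quadratic with known curvature and unknown location. To separate the effect of the cone from that of discretization, we let the sample be maximized exactly within the cone. One number then governs the method: the largest correlation, measured by the Hessian, between two complementary sets of coordinates. It gives the worst-case progress of a step exactly. It also shows that ACTS has worst-case Bayesian regret $\widetilde O(\kappa_*d\sqrt T)$ over $T$ rounds, where $\kappa_*$ is the condition number after the best diagonal rescaling. We prove matching lower bounds. Unrestricted TS has regret $\widetilde O(d\sqrt T)$ for every Hessian.

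One might take the factor $\kappa_*$ to be the unavoidable cost of searching so small a region. We show that for a large class of Hessians it disappears if the orthant is chosen by tossing $d$ coins.

## 2 BACKGROUND

Throughout, $d\ge2$ and $A$ is a positive definite $d\times d$ matrix. We write $|v|$ for the Euclidean norm, $|v|_A^2=v^\top Av$, and $\mathbb R^S$ for the vectors supported on $S\subseteq[d]$. If a function has Hessian $-A$ and gradient $g$ at the incumbent, a step $v$ improves it by
$$h_g(v)=g^\top v-\tfrac12|v|_A^2 .$$
The largest improvement is $\frac12|g|_{A^{-1}}^2$, attained by the Newton step $A^{-1}g$.

**Search Rules.** A *search rule* assigns to each gradient $g$ a closed cone $K(g)$ of permitted steps, possibly at random. We compare three rules.

- *Unrestricted TS* uses $K=\mathbb R^d$.
- *ACTS* uses the gradient cone $\mathcal C(g)=\{a\odot g: a\in\mathbb R^d,\ a\ge0\}$, where $\odot$ is the entrywise product.
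- The *blind rule* uses the orthant $\mathcal O_s=\{v:s\odot v\ge0\}$, for a fresh uniformly random $s\in\{\pm1\}^d$.

The *retention* of a rule is
$$\gamma(A)=\inf_{g\ne0}\ \frac{\mathbb E\max_{v\in K(g)}h_g(v)}{\max_{v\in\mathbb R^d}h_g(v)} .$$

**The GP Model.** Our regret bounds use the following assumptions.

> **A1.** The objective is $F(x)=\theta^\top x-\frac12|x|_A^2$ on $\mathbb R^d$, with $\theta\sim\mathcal N(0,\Sigma)$. This is a GP with a quadratic mean and the linear kernel $x^\top\Sigma x'$.
>
> **A2.** Observations have independent $\mathcal N(0,1)$ noise, and $\operatorname{tr}(A^{-1}\Sigma)\le1$. The latter says that $\mathbb E[\max F-F(0)]\le\frac12$.
>
> **A3.** The incumbent $b_t$ maximizes the posterior mean among the origin and the earlier queries.
>
> **A4.** Round $t$ draws a posterior sample $f_t$ and queries its maximizer $x_t$ over $b_t+K(\nabla f_t(b_t))$.

A3 is the definition of the incumbent in Section 2 of Fan and Pleiss (2026), and A4 is the limit of infinitely many candidates. The worst-case Bayesian regret of a rule is
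$$\mathcal R_T(A)=\sup_\Sigma\ \mathbb E\sum_{t=1}^T\big(\max F-F(x_t)\big),$$
where $\Sigma$ ranges over the covariances allowed by A2.

**Other Analyses of Restricted Search.** Search along the gradient ray has retention $4\kappa/(1+\kappa)^2$, where $\kappa=\operatorname{cond}(A)$ (Kantorovich, 1948). Kunstner et al. (2023) learn per-coordinate step sizes and compete, within a factor $\sqrt{2d}$, with
$$\kappa_*(A)=\inf\{\operatorname{cond}(DAD):D\text{ positive diagonal}\}.$$
Anikin et al. (2026) study a different sign-based rule, which splits a box. Bayesian regret bounds for unrestricted TS go back to Russo and Van Roy (2014); see Zhu et al. (2026) for a recent treatment of the linear-Gaussian case. To our knowledge, neither the exact retention of the gradient cone nor a regret rate for ACTS was known.

## 3 WHAT THE CONE RETAINS

**Intuition.** Every step in $\mathcal C(g)$ satisfies $g^\top v=\sum_j|g_j||v_j|$, with no cancellation. In a narrow valley the gradient points mostly across the valley, so a step along it requires cancellation. For example, take $A=\begin{pmatrix}1&r\\ r&1\end{pmatrix}$ with $\frac12<r<1$, and $g=(2,1)$. The best step in the cone gains $2$. The Newton step gains $(5-4r)/(2-2r^2)$, which diverges as $r\to1$. A blind orthant contains the Newton step with probability $\frac14$.

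**An Exact Formula.** Define the *cut correlation* and the *cone condition number* by
$$\rho(A)=\max_{\emptyset\ne S\subsetneq[d]}\ \max_{\substack{u\in\mathbb R^S,\ u'\in\mathbb R^{S^c}\\ |u|_A=|u'|_A=1}}u^\top Au',\qquad \kappa_c(A)=\frac{1+\rho(A)}{1-\rho(A)} .$$
For a fixed $S$, the inner maximum is the strengthened Cauchy–Schwarz constant used to analyze two-block iterations (Eijkhout and Vassilevski, 1991).

**Theorem 1.** *For every $A$,*
$$\gamma_{\rm ACTS}(A)=1-\rho^2=\frac{4\kappa_c}{(1+\kappa_c)^2}.$$
*The infimum is unchanged if $g$ is required to have no zero entry. From the worst starting point, $n$ successive cone steps on a fixed quadratic leave exactly the fraction $\rho^{2n}$ of the optimality gap.*

**Relation to Coordinate Scaling.** Theorem 1 is Kantorovich's formula with $\kappa_c$ in place of $\kappa$. Searching the cone amounts to choosing new per-coordinate step sizes for every gradient. The next result bounds how much this can gain over the best fixed choice.

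**Theorem 2.** *For every $A$,*
$$\kappa_c\le\kappa_*\le\frac{\pi^2}{4}\,\kappa_c ,$$
*and neither constant can be improved uniformly in $d$. In particular, $\kappa_*/\pi^2\le1/\gamma_{\rm ACTS}\le\kappa_*$.*

In the worst case, then, the cone removes all ill-conditioning caused by the scales of the coordinates, and at most a factor $2.47$ more. The first property is consistent with the ablation of Fan and Pleiss (2026), in which the cone outperforms the gradient ray.

A comparison of this kind with a larger constant follows from the rescaling theorem of Tselishchev (2025) for unconditional frames. He notes that Gaussian averaging improves his constant and leaves the best value open. Our upper bound carries out that suggestion for real bases. The matching example appears to be new.

**Blind Orthants and Subspace Search.** Sparse candidate policies such as that of Eriksson et al. (2019) perturb a random subset of the coordinates. A blind orthant is equivalent to an exhaustive search of this kind.

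**Proposition 1.** *Let $h:\mathbb R^d\to\mathbb R$ be concave and bounded above. If $s\in\{\pm1\}^d$ and $S\subseteq[d]$ are uniformly random, then $\sup_{\mathcal O_s}h$ and $\sup_{\mathbb R^S}h$ have the same law.*

This is a form of a correspondence known in linear complementarity (Stickney and Watson, 1978) and in the theory of lopsided sets (Lawrence, 1983). It identifies $\gamma_{\rm blind}$ with the rate constant of randomized block Newton iteration (Gower and Richtárik, 2015).

## 4 REGRET RESULTS

**Arbitrary Hessians.** Theorem 1 concerns one step from an unfavourable gradient. ACTS draws a new gradient in every round, so one might hope that unfavourable gradients wash out. They need not.

**Theorem 3.** *There is an absolute constant $C$ such that, under A1–A4:*

*(a) For every $A$ and $T$,*
$$\mathcal R_T^{\rm TS}(A)\le Cd\sqrt{T\log2T},\qquad \mathcal R_T^{\rm ACTS}(A)\le C\min\Big\{T,\ \kappa_*(A)\,d\sqrt{T\log2T}\Big\}.$$

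*(b) Let $A$ be block diagonal with $m$ copies of any matrix $A_0$ for which $\kappa_*(A_0)\ge C$. If $m\ge C\log2T$, then*
$$\mathcal R_T^{\rm ACTS}(A)\ge C^{-1}\min\big\{T,\ \kappa_*(A)\,m\sqrt T\big\}.$$

For blocks of bounded size, the bounds match in $\kappa_*$, $d$ and $T$, up to $\sqrt{\log 2T}$. With sufficiently ill-conditioned $2\times2$ blocks, ACTS has linear regret for $e^{\Omega(d)}$ rounds. This happens although the prior is correct, the objective is concave and there is no boundary. On the same Hessians, Proposition 1 gives $\gamma_{\rm blind}\ge\frac14$, because $S$ contains each block with probability $\frac14$.

**Randomly Oriented Valleys.** The effect does not depend on block structure. Let $P$ be the orthogonal projection onto a uniformly random subspace $E$ of dimension $\lfloor\alpha d\rfloor$, and let
$$A=I+(\kappa-1)P.\tag{1}$$
A fraction $\alpha$ of the directions are steep, and $E^\perp$ is the floor of the valley.

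**Theorem 4 (Informal).** *For typical $E$, large $\kappa$ and $\kappa^2d^2\le T\le e^{cd}$, the worst-case Bayesian regrets are as follows.*

| Rule | $0<\alpha<1/2$ | $1/2<\alpha<1$ |
|---|---|---|
| Unrestricted TS | $\widetilde O(d\sqrt T)$ | $\widetilde O(d\sqrt T)$ |
| Blind orthant | $\widetilde O(d\sqrt T)$ | $\widetilde\Theta(\kappa d\sqrt T)$ |
| ACTS | $\widetilde\Theta(\kappa d\sqrt T)$ | $\widetilde\Theta(\kappa d\sqrt T)$ |

Appendix D gives the formal statement. The lower bounds use priors whose condition number depends only on $\alpha$, and an isotropic prior suffices when $\alpha>\frac12$.

The threshold $\frac12$ is where a random subspace stops meeting a fixed orthant nontrivially (Wendel, 1962). Below it, almost every orthant contains directions along the valley floor. The sampled gradient can nevertheless select, round after round, one of the few that do not.

**Combining Search Rules.** Our upper bound holds for any rule, with $1/\gamma$ in place of $\kappa_*$ (Lemma 2). The union of the gradient cone and one blind orthant therefore enjoys the better of the two guarantees. If the curvature is available, the orthant of $A^{-1}g$ has retention one.

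## 5 DISCUSSION

The volume of a search region says little about its statistical cost. The gradient cone handles badly scaled coordinates at no cost, but it pays the full condition number, up to a constant, for interactions that rescaling cannot remove. When fewer than half of the directions are steep and their orientation is generic, one additional random orthant removes that cost.

**Limitations and Extensions.** The regret bounds assume known curvature, a linear kernel and exact maximization within the cone. They do not measure the benefit of denser candidates at a finite budget, which is the purpose of ACTS, and so they do not contradict its empirical results. We have not analyzed the variant that takes the best noisy observation as the incumbent. In the lower bounds, the scale of the prior depends on $T$, and $T$ is at most exponential in $d$. The dependence on $\kappa_*$ for a fixed prior as $T\to\infty$ remains open.

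## A RETENTION OF ORTHANTS

If $v$ maximizes $h_g$ over a cone, then optimality along the ray through $v$ gives
$$g^\top v=|v|_A^2=2h_g(v).\tag{2}$$

**Proof of Theorem 1.** *Lower bound.* For $u\in\mathbb R^S$ and $u'\in\mathbb R^{S^c}$,
$$|u+u'|_A^2\ge|u|_A^2-2\rho|u|_A|u'|_A+|u'|_A^2\ge(1-\rho^2)|u|_A^2 .$$
Let $y=A^{-1}g$, and let $u$ be the restriction of $y$ to $S=\{j:y_jg_j>0\}$. Then $u\in\mathcal C(g)$ and $g^\top u\ge g^\top y$. With $c=1-\rho^2$,
$$h_g(cu)\ge c\,g^\top y-\tfrac12c^2\cdot|y|_A^2/c=c\,h_g(y).$$

*Upper bound.* Let $S,u,u'$ attain $\rho$. The first-order conditions are
$$(Au')_S=\rho(Au)_S,\qquad(Au)_{S^c}=\rho(Au')_{S^c}.$$
Put $y=u-\rho u'$ and $g=Ay$. Then $|y|_A^2=c$, $g_{S^c}=0$ and $g_S=c(Au)_S$. The maximizer of $h_g$ over $\mathbb R^S$ is therefore $v=cu$, with $h_g(v)=c^2/2=c\,h_g(y)$. Since $\mathcal C(g)\subseteq\mathbb R^S$, this proves $\gamma_{\rm ACTS}=c$.

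*Repeated steps.* By the lower bound and strict concavity, $v$ is also the maximizer over $\mathcal C(g)$. After this step, the Newton step is $y-v=-\rho(u'-\rho u)$. Up to a scalar, this has the form of $y$ with $S$ and $S^c$ exchanged. Hence every step multiplies the gap by exactly $\rho^2$.

*Nonzero entries.* The new gradient $g'=g-Av$ vanishes on $S$. Take $s_j=\operatorname{sign}g_j$ where $g_j\ne0$, and elsewhere choose $s_j=\pm1$ with $s_jg'_j\le0$. Then $v\in\mathcal O_s$, $s\odot g'\le0$ and $v^\top g'=0$, so $v$ maximizes $h_g$ over $\mathcal O_s$. For $\varepsilon>0$, the vector $g+\varepsilon s$ has no zero entry and has gradient cone $\mathcal O_s$. The maximum over a fixed cone is continuous in the gradient, so the fraction retained at $g+\varepsilon s$ tends to $c$ as $\varepsilon\to0$. ∎

**Proof of Proposition 1.** Constrain each coordinate other than $j$ to one of $[0,\infty)$, $(-\infty,0]$, $\{0\}$ or $\mathbb R$. Let $\phi(t)$ be the supremum of $h$ under these constraints and $v_j=t$. Then $\phi$ is concave, so it cannot exceed $\phi(0)$ on both sides of zero. As multisets,
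$$\Big\{\sup_{t\ge0}\phi,\ \sup_{t\le0}\phi\Big\}=\Big\{\phi(0),\ \sup_{t\in\mathbb R}\phi\Big\}.$$
A fair choice between the two half-lines can thus be replaced by a fair choice between $\{0\}$ and $\mathbb R$ without changing the law of the supremum. Make this replacement for $j=1,\dots,d$ in turn. ∎

## B COMPARISON WITH DIAGONAL SCALING

We first express $\kappa_c$ through sign changes.

**Lemma 1.** *We have $\kappa_c=\max_{s\in\{\pm1\}^d}\max_{x\ne0}|s\odot x|_A^2/|x|_A^2$. Consequently, for all $x$ and $g$,*
$$\sum_j|x_j||g_j|\le\sqrt{\kappa_c}\,|x|_A\,|g|_{A^{-1}}.\tag{3}$$

*Proof.* Write $x=u+u'$ and $s\odot x=u-u'$, where $u$ and $u'$ have disjoint supports. The ratio equals $(a-2b)/(a+2b)$, with $a=|u|_A^2+|u'|_A^2$ and $b=u^\top Au'$. We have $2|b|\le\rho a$, and $2b=-\rho a$ is attainable. For (3), choose $s$ so that the left side equals $g^\top(s\odot x)$, and apply Cauchy–Schwarz. ∎

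**Proof of Theorem 2.** *First inequality.* Lemma 1 gives $\kappa_c(A)\le\operatorname{cond}(A)$, and $\kappa_c(DAD)=\kappa_c(A)$ for positive diagonal $D$. Hence $\kappa_c\le\kappa_*$. Equality holds for the $2\times2$ example of Section 3.

*Second inequality.* Let $c<\kappa_*$. No diagonal $\Delta$ satisfies $A\prec\Delta\prec cA$. So the affine space $\{(\Delta-A,\,cA-\Delta):\Delta\text{ diagonal}\}$ can be separated from the open cone of positive definite pairs. This yields $X,Y\succeq0$, not both zero, such that
$$\operatorname{tr}X(\Delta-A)+\operatorname{tr}Y(cA-\Delta)\le0\quad\text{for all diagonal }\Delta .$$
It follows that $X$ and $Y$ have the same diagonal, that both are nonzero, and that $\operatorname{tr}AX\ge c\operatorname{tr}AY$.

Take independent $x\sim\mathcal N(0,Y)$ and $g\sim\mathcal N(0,AXA)$. By Cauchy–Schwarz for the form $X$,
$$\mathbb E\sum_j|x_j||g_j|=\frac2\pi\sum_j\sqrt{X_{jj}(AXA)_{jj}}\ge\frac2\pi\sum_j(XA)_{jj}=\frac2\pi\operatorname{tr}AX .$$
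By (3), the left side is at most $(\kappa_c\operatorname{tr}AY\operatorname{tr}AX)^{1/2}$. Therefore $c\le\operatorname{tr}AX/\operatorname{tr}AY\le\frac{\pi^2}4\kappa_c$.

*Sharpness.* Let $a_1,\dots,a_n$ be a family of unit vectors in $\mathbb R^k$ that is invariant under signed permutations of the coordinates. Then $\sum_ia_i=0$ and $\sum_ia_ia_i^\top=\frac nkI$. Put
$$M=\max_{|x|=1}\frac{\sqrt k}{n}\sum_i|a_i^\top x| .$$
Taking the orbits of many independent uniform points makes $M$ arbitrarily close to $\sqrt k\,\mathbb E|U_1|$, where $U$ is uniform on the sphere. This follows from the uniform law of large numbers. The latter quantity tends to $\sqrt{2/\pi}$ as $k\to\infty$.

Let $d=n^2$ and index the coordinates by pairs $(i,j)$. The maps
$$x\mapsto\Big(\tfrac{\sqrt k}{n}a_i^\top x\Big)_{i,j},\qquad y\mapsto\Big(\tfrac{\sqrt k}{n}a_j^\top y\Big)_{i,j}$$
are isometries of $\mathbb R^k$ into $\mathbb R^d$ with orthogonal ranges. The projections $P_1,P_2$ onto these ranges both have constant diagonal $k/n^2$, and $\max_s\|P_1\operatorname{diag}(s)P_2\|=M^2$. For $\Lambda>1$, set
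$$A=I+(\Lambda-1)P_1+(\Lambda^{-1}-1)P_2 .$$
If $A\preceq\Delta\preceq cA$ with $\Delta$ diagonal, then $\Lambda k\le\operatorname{tr}\Delta P_1=\operatorname{tr}\Delta P_2\le ck/\Lambda$. Hence $\kappa_*=\Lambda^2$. As $\Lambda\to\infty$, we have $\Lambda^{-1/2}A^{1/2}\to P_1$ and $\Lambda^{-1/2}A^{-1/2}\to P_2$. By Lemma 1,
$$\kappa_c/\kappa_*=\Lambda^{-2}\max_s\|A^{1/2}\operatorname{diag}(s)A^{-1/2}\|^2\to M^4,$$
which can be made arbitrarily close to $4/\pi^2$.

The last claim of the theorem follows from $\kappa_c/4\le1/\gamma_{\rm ACTS}\le\kappa_c$. ∎

## C REGRET FOR ARBITRARY HESSIANS

The proof of Theorem 3 rests on two lemmas. The first adapts the probability matching argument of Russo and Van Roy (2014). A query is a posterior sample of the point that the same search would return on the true objective.

**Lemma 2.** *Under A1–A4, a rule with retention $\gamma$ satisfies $\mathcal R_T(A)\le C\min\{T,\ \gamma^{-1}d\sqrt{T\log2T}\}$, where $C$ is absolute.*

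*Proof.* Let $\mathcal N(\bar\theta_t,\Sigma_t)$ be the posterior of $\theta$ before round $t$, and let $\mu_t$ be the posterior mean of $F$. Write the sampled parameter as $\theta_t=\bar\theta_t+\Sigma_t^{1/2}\zeta_t$, with $\zeta_t$ standard Gaussian. Let $z_t$ be the point that round $t$ would query if $f_t$ were replaced by $F$.

Given the data, $(F,z_t)$ and $(f_t,x_t)$ have the same law, and $F$ is independent of $x_t$. Thus
$$\Delta_t:=\mathbb E[F(z_t)-F(x_t)]=\mathbb E[f_t(x_t)-\mu_t(x_t)]\le\mathbb E\big[|\zeta_t|\sqrt{q_t}\big],\qquad q_t=x_t^\top\Sigma_tx_t .$$

Let $e_t=\mathbb E[\max F-F(b_t)]$ and $r_t=\mathbb E[\max F-F(x_t)]$. The definition of retention gives $r_t\le(1-\gamma)e_t+\Delta_t$. By A3,
$$\mathbb EF(b_{t+1})=\mathbb E\mu_{t+1}(b_{t+1})\ge\mathbb E\mu_{t+1}(x_t)=\mathbb EF(x_t),$$
so $e_{t+1}\le r_t$. Summing over $t$ and using $e_1\le\frac12$,
$$\sum_{t\le T}r_t\le\frac1\gamma\Big(\frac12+\sum_{t\le T}\Delta_t\Big).\tag{4}$$

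Since $\mu_t(b_t)\ge\mu_t(0)=0$, we have $|b_t|_A\le2|\bar\theta_t|_{A^{-1}}$. Since $f_t(x_t)\ge f_t(b_t)$, we have $|x_t-A^{-1}\theta_t|_A\le|b_t-A^{-1}\theta_t|_A$. Together these give
$$|x_t|_A\le2|\theta_t|_{A^{-1}}+2|\bar\theta_t|_{A^{-1}} .$$
Marginally $\theta_t\sim\mathcal N(0,\Sigma)$, so A2 and Jensen's inequality imply $\mathbb E|x_t|_A^4\le3\cdot4^4$. In particular $r_t=\frac12\mathbb E|x_t-A^{-1}\theta|_A^2\le C$, which proves the bound $CT$.

A2 also gives $\Sigma_t\preceq\Sigma\preceq A$, so $q_t\le(1+|x_t|_A^2)\min\{q_t,1\}$. By the determinant identity for Gaussian updates,
$$\sum_t\min\{q_t,1\}\le2\log\det\Big(I+\sum_t\Sigma^{1/2}x_tx_t^\top\Sigma^{1/2}\Big)\le2d\log\Big(1+\frac1d\sum_t|x_t|_A^2\Big).$$
Cauchy–Schwarz and Jensen's inequality now yield
$$\sum_t\Delta_t\le\Big(\sum_t\mathbb E\,|\zeta_t|^2(1+|x_t|_A^2)\Big)^{1/2}\Big(\mathbb E\sum_t\min\{q_t,1\}\Big)^{1/2}\le C\sqrt{dT}\sqrt{d\log2T}.$$
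Substituting into (4) completes the proof. ∎

The second lemma shows that short steps sustain themselves. They yield little information, so the posterior barely changes and the incumbent does not move.

Consider ACTS or the blind rule, and fix $B\in\mathbb R^{d\times n}$. For $z\in\mathbb R^n$, let $v(z)$ maximize $h_{Bz}$ over $K(Bz)$, and put $w(z)=B^\top v(z)$.

**Lemma 3.** *Let $L\ge1$ and $\delta>0$, and suppose that:*

*(i) $B^\top A^{-1}B\preceq I$ and $\operatorname{tr}(B^\top A^{-1}B)\ge n/L$.*

*(ii) With probability at least $1-Le^{-n/L}$ over $\zeta\sim\mathcal N(0,I_n)$ and the randomness of the rule, every $z$ with $|z-\zeta|\le\sqrt n/L$ satisfies*
$$z^\top w(z)\ge\delta n,\qquad|w(z)|\le L\delta\sqrt n .\tag{5}$$

*There is $C=C(L)$ with the following property. If $\delta\le1/C$ and $n\ge C\log2T$, then some prior $\Sigma=\tau^2BB^\top$ satisfies A2 and has Bayesian regret at least $C^{-1}\min\{T,\ n\sqrt T/\delta\}$.*

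*Proof.* Put
$$\eta=\frac1{4L},\qquad\tau^2=\min\Big\{\frac1n,\ \frac{\eta}{2L\delta\sqrt T}\Big\}.$$
Then A2 holds by (i). Write $\theta=\tau B\xi$ with $\xi\sim\mathcal N(0,I_n)$. Let $\mathcal N(m_t,V_t)$ be the posterior of $\xi$ before round $t$, and let $\xi_t=m_t+V_t^{1/2}\zeta_t$ be the sample.

If $b_t=0$, then $x_t=\tau v(\xi_t)$. Writing $w_t=w(\xi_t)$, identity (2) gives
$$F(x_t)=\tau^2\big(\xi^\top w_t-\tfrac12\xi_t^\top w_t\big).\tag{6}$$

Call round $t$ *regular* if
$$|m_t|\le\eta\sqrt n,\qquad|(I-V_t^{1/2})\zeta_t|\le\eta\sqrt n,$$
and the event in (ii) holds for $\zeta_t$. In a regular round $|\xi_t-\zeta_t|\le2\eta\sqrt n$, so $\xi_t$ satisfies (5).

If rounds $1,\dots,t$ are regular, then $b_1=\dots=b_t=0$. This follows by induction, because (5) and (6) give, for each $s<t$,
$$\mu_t(x_s)=\tau^2\big(m_t^\top w_s-\tfrac12\xi_s^\top w_s\big)\le\tau^2\delta n\big(\eta L-\tfrac12\big)<0=\mu_t(0).$$

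Let $N$ be the first irregular round, or $T+1$ if there is none. For $t\le N$, equation (6) gives $I-V_t\preceq V_t^{-1}-I=\tau^4\sum_{s<t}w_sw_s^\top$. Hence
$$\operatorname{tr}(I-V_t)\le\tau^4TL^2\delta^2n\le\eta^2n/4 .\tag{7}$$

The event $\{N=t\}$ depends only on the first $t-1$ observations and on randomness independent of $\xi$. So the posterior of $\xi$ at time $N$ is $\mathcal N(m_N,V_N)$, and $\mathbb E|m_N|^2=\mathbb E\operatorname{tr}(I-V_N)$. By (7) and Markov's inequality, $\Pr(|m_N|>\eta\sqrt n)\le\frac14$.

Next, on $\{N\ge t\}$ the function $\zeta\mapsto|(I-V_t^{1/2})\zeta|$ is 1-Lipschitz. Its mean is at most $\eta\sqrt n/2$, by (7) and the inequality $(1-\sqrt a)^2\le1-a$ on $[0,1]$. By Gaussian concentration, it exceeds $\eta\sqrt n$ with probability at most $e^{-\eta^2n/8}$. For large $C$, therefore,
$$\Pr(N\le T)\le\tfrac14+T\big(e^{-\eta^2n/8}+Le^{-n/L}\big)\le\tfrac13 .$$

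We have $|\xi|\le2\sqrt n$ with probability at least $\frac34$. By (i) and Chebyshev's inequality, $|B\xi|_{A^{-1}}^2\ge n/(2L)$ with probability at least $1-8L^2/n\ge\frac56$. So with probability at least $\frac14$, both bounds hold and $N=T+1$. On that event, (5) and (6) give, for every $t\le T$,
$$\max F-F(x_t)\ge\tau^2n\Big(\frac1{4L}-2L\delta\Big)\ge\frac{\tau^2n}{8L}.$$
Regret is always nonnegative, so its expectation is at least $T\tau^2n/(32L)$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 2 and Theorem 2, since unrestricted TS has retention one.

For (b), note that $\kappa_*(A)=\kappa_*(A_0)$. By Theorem 1, there is a vector $g_0$ with no zero entry and $|g_0|_{A_0^{-1}}=1$ whose cone retains a fraction $\gamma_0\le2\gamma_{\rm ACTS}(A_0)$. By (2), its cone step $v_0$ satisfies $g_0^\top v_0=\gamma_0$.

Take $n=m$ and $Bz=(z_1g_0,\dots,z_mg_0)$, so that $B^\top A^{-1}B=I$. The cone and the objective both split over the blocks, and the cone step for $z_ig_0$ is $z_iv_0$ for every real $z_i$. Hence $w(z)=\gamma_0z$.

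Except with exponentially small probability, $|\zeta|/\sqrt n\in[\frac34,\frac54]$. So Lemma 3 applies with $\delta=\gamma_0/4$ and an absolute constant $L$. Theorem 2 gives $\delta\le\pi^2/(2\kappa_*)$, which proves the claim. ∎

## D REGRET IN RANDOMLY ORIENTED VALLEYS

**Theorem 4.** *Assume A1–A4, fix $\alpha\in(0,1)$, and let $A$ be given by (1). There is $C=C(\alpha)$ such that, with probability at least $1-Ce^{-d/C}$ over $E$, the following hold whenever $C\le\kappa\le e^{d/C}$ and $2T\le e^{d/C}$.*

*(a) ACTS has Bayesian regret at least $C^{-1}\min\{T,\ \kappa d\sqrt T\}$ for some $\Sigma$ with $\operatorname{cond}(\Sigma)\le C$.*

*(b) If $\alpha<\frac12$, then $\mathcal R_T^{\rm blind}(A)\le Cd\sqrt{T\log2T}$.*

*(c) If $\alpha>\frac12$, the lower bound in (a) holds for both ACTS and the blind rule, with $\Sigma$ a multiple of $I$.*

*(d) Both rules satisfy $\mathcal R_T(A)\le C\kappa d\sqrt{T\log2T}$.*

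We use two published results about the random subspace $E^\perp$, which has codimension $k=\lfloor\alpha d\rfloor$.

- **Kashin (1977).** There is $\beta=\beta(\alpha)\in(0,1]$ such that, except with probability exponentially small in $d$, all $y\in E^\perp$ satisfy $\|y\|_1\ge\beta\sqrt d\,|y|$.
- **Gordon (1988).** Let $Z$ be a closed subset of the unit sphere, with Gaussian width $W=\mathbb E\sup_{v\in Z}\zeta^\top v$. If $W<k/\sqrt{k+1}$, then $E^\perp$ misses $Z$ with probability at least $1-\frac72\exp\big(-(k/\sqrt{k+1}-W)^2/18\big)$.

The first lemma reduces condition (5) to a statement about angles.

**Lemma 4.** *Let $n=d$, $\|B\|\le1$, $|z|\le3\sqrt d$ and $g=Bz$. Suppose that $|Pv|\ge a|v|$ for all $v\in K(g)$, and that the Euclidean projection of $g$ onto $K(g)$ has norm at least $a\sqrt d$. Then (5) holds with $\delta=a^2/\kappa$ and any $L\ge3/a^4$.*

*Proof.* Let $v=v(z)$. By (2), $a^2\kappa|v|^2\le|v|_A^2=g^\top v\le|g||v|$. So $|w(z)|\le|v|\le3\sqrt d/(a^2\kappa)$. Since $A\preceq\kappa I$,
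$$z^\top w(z)=2h_g(v)\ge\max_{u\in K(g)}\big(2g^\top u-\kappa|u|^2\big)\ge a^2d/\kappa .\qquad∎$$

The second lemma bounds the blind retention. It uses a leave-one-out identity of the kind found in analyses of sketching (Dereziński et al., 2020). Define
$$\omega_i(S)=\min\{|v|_A^2:\ v_i=1,\ v\in\mathbb R^{S\cup\{i\}}\}.$$
This is the curvature along coordinate $i$ when the coordinates in $S$ may compensate.

**Lemma 5.** *If $I\preceq A\preceq\kappa I$ and $S\subseteq[d]$ is uniformly random, then*
$$\gamma_{\rm blind}(A)\ge\max\Big\{\frac1{2\kappa},\ \frac1{2+\max_i\mathbb E\,\omega_i(S)^2}\Big\}.$$

*Proof.* Let $G_S$ be $(A_{SS})^{-1}$ padded with zeros, and let $|g|_{A^{-1}}=1$. By Proposition 1, the expected fraction retained at $g$ is $r=\mathbb E\,g^\top G_Sg$. The first bound follows from $\mathbb EG_S\succeq I/(2\kappa)\succeq A^{-1}/(2\kappa)$.

For $i\in S$, we have $(I-G_SA)e_i=0$. For $i\notin S$, we have $G_Se_i=0$, and block inversion gives
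$$(I-G_SA)e_i=\omega_i(S)\,G_{S\cup\{i\}}e_i .$$
Pairing each $S\not\ni i$ with $S\cup\{i\}$ yields
$$I-(\mathbb EG_S)A=\mathbb E[G_S\Omega_S],\qquad\Omega_S=\operatorname{diag}(\omega_1(S),\dots,\omega_d(S)).$$
Let $y=A^{-1}g$. Then $|y|\le1$ and $|G_Sg|^2\le|G_Sg|_A^2=g^\top G_Sg$. By Cauchy–Schwarz,
$$1-r=\mathbb E\big[(G_Sg)^\top\Omega_Sy\big]\le\sqrt r\,\Big(\max_i\mathbb E\,\omega_i(S)^2\Big)^{1/2}.$$
Squaring and using $(1-r)^2\ge1-2r$ gives the second bound. ∎

**Proof of Theorem 4.** Constants below depend only on $\alpha$. Call an event *typical* if it fails with probability at most $Ce^{-d/C}$. If an event is typical jointly over $E$ and other variables, Markov's inequality shows that it is conditionally typical for typical $E$. It therefore suffices to check condition (ii) of Lemma 3 jointly over $E$, $\zeta$ and $s$. Typically $|\zeta|\le2\sqrt d$, and then every $z$ considered there has $|z|\le3\sqrt d$.

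*Part (a).* The vector $P\zeta$ has a uniformly distributed direction, and $|P\zeta|^2\sim\chi^2_k$. It thus has the law of a standard Gaussian vector times a scalar that is typically at least $\sqrt\alpha/2$. By Hoeffding's inequality, there is a constant $\sigma\in(0,1]$ such that typically at most $\beta^2d/32$ entries of $P\zeta$ are smaller than $2\sigma$ in magnitude. Put
$$a=\sigma\beta/8,\qquad\lambda=a/3,\qquad B=P+\lambda(I-P).$$
Condition (i) of Lemma 3 holds for large $L$, because $\|B\|\le1$ and $\operatorname{tr}(B^\top A^{-1}B)\ge\lambda^2(d-k)$.

Let $|z-\zeta|\le\lambda\sqrt d$ and $g=Bz$. Then $|g-P\zeta|\le a\sqrt d$, so at most $\beta^2d/64$ entries of $g-P\zeta$ exceed $\sigma$ in magnitude. The set $J=\{j:|g_j|<\sigma\}$ therefore has at most $\beta^2d/16$ elements. In particular $|g|\ge a\sqrt d$, and $g$ is its own projection onto $\mathcal C(g)$.

Suppose that a unit vector $v\in\mathcal C(g)$ had $|Pv|<a$. Kashin's inequality for $v-Pv$ gives
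$$\|v\|_1\ge\big(\beta(1-a)-a\big)\sqrt d\ge\tfrac34\beta\sqrt d ,$$
whereas $\|v_J\|_1\le\sqrt{|J|}\le\frac14\beta\sqrt d$. Because $v$ lies in the gradient cone,
$$g^\top v=\sum_j|g_j||v_j|\ge\tfrac12\sigma\beta\sqrt d=4a\sqrt d .$$
This contradicts $g^\top v\le|\zeta||Pv|+|g-P\zeta|\le3a\sqrt d$. So Lemma 4 applies, and Lemma 3 proves (a) with $\operatorname{cond}(\Sigma)=\lambda^{-2}$.

*Part (b).* Fix $i$ and let $S'=S\cup\{i\}$. Typically $|S'|\ge(\frac14+\frac\alpha2)d$, which exceeds $k$ by a constant multiple of $d$. Given such an $S'$, the space $E^\perp\cap\mathbb R^{S'}$ is a uniformly random subspace of $\mathbb R^{S'}$ of dimension $|S'|-k$. Let $Q$ be the orthogonal projection onto it. Then
$$Q_{ii}\sim\operatorname{Beta}\Big(\frac{|S'|-k}2,\frac k2\Big),$$
so typically $Q_{ii}\ge c$ for a constant $c>0$.

The vector $v=Qe_i/Q_{ii}$ lies in $E^\perp\cap\mathbb R^{S'}$ and has $v_i=1$. Hence $\omega_i(S)\le|v|^2=1/Q_{ii}$. We also always have $\omega_i(S)\le A_{ii}\le\kappa$. By Markov's inequality and a union bound over $i$, a typical $E$ satisfies
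$$\max_i\mathbb E_S\,\omega_i(S)^2\le c^{-2}+\kappa^2C'e^{-d/C'}$$
for some constant $C'$. The right side is bounded when $\kappa\le e^{d/C}$ with $C\ge2C'$. Lemmas 5 and 2 now prove (b).

*Part (c).* Take $B=I$, for which condition (i) of Lemma 3 holds. For $s\in\{\pm1\}^d$ and $\nu>0$, let $Z_s$ be the set of unit vectors $v$ with $s_jv_j<0$ for at most $\nu d$ indices. Its Gaussian width is at most
$$\sqrt{d/2}+\mathbb E\max_{|J|\le\nu d}|\zeta_J|\le\sqrt{d/2}+C_0\sqrt{\nu\log(e/\nu)\,d},$$
where $C_0$ is absolute. Passing to the closed $2a$-neighbourhood of $Z_s$ in the sphere adds at most $2a\sqrt d$.

Since $\alpha>\frac12$, we can choose small constants $\nu$ and $a\le\frac12$ so that the total is below $\sqrt{\alpha d}$ by a constant multiple of $\sqrt d$. For any $s$ independent of $E$, Gordon's theorem shows that $E^\perp$ typically misses this neighbourhood. Then $|Pv|\ge a$ on $Z_s$, since otherwise normalizing $v-Pv$ would give a unit vector of $E^\perp$ within $2a$ of $v$.

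For the blind rule, take $s$ to be its sign vector, so that the unit vectors of $\mathcal O_s$ lie in $Z_s$. Typically the projection of $\zeta$ onto $\mathcal O_s$ has norm at least $0.6\sqrt d$. The projection of $z$ then has norm at least $\sqrt d/2$, provided that $L\ge10$.

For ACTS, take $s=\operatorname{sign}\zeta$. The signs of $z_j$ and $\zeta_j$ can differ only if $|\zeta_j|\le\nu/2$ or $|z_j-\zeta_j|\ge\nu/2$. Typically the first condition holds for at most $\nu d/2$ indices. The second holds for at most $4d/(L\nu)^2$ indices, which is at most $\nu d/2$ for large $L$. So the unit vectors of $\mathcal C(z)$ lie in $Z_s$. Also $z\in\mathcal C(z)$, and typically $|z|\ge\sqrt d/2$.

In both cases Lemma 4 applies, and Lemma 3 proves (c).

*Part (d).* This follows from Lemma 2, using $\gamma_{\rm ACTS}\ge1/\kappa$ from Theorem 2 and $\gamma_{\rm blind}\ge1/(2\kappa)$ from Lemma 5. ∎
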